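# A Direct Proof of the Oracle Inequalities for the Scaled Lasso

Claude

*Autonomous unpublished manuscript*

## Summary

The scaled lasso is a lasso whose penalty level is proportional to its own residual norm. Sun & Zhang (2012) established oracle inequalities for its prediction error, its $\ell_1$ error and its estimate of the noise level, by locating the minimum of a profile loss along the lasso path. We give a shorter proof that examines only the estimator itself. Averaging two elementary consequences of optimality yields a basic inequality at every scale between the estimated and the oracle noise levels. One choice of the averaging weight then gives both main theorems of that paper, with their original conditions and constants. The proof uses no solution path, no derivative of a profile loss and no uniqueness of the minimizer. Consistency and asymptotic normality of the noise level estimator follow from an explicit tail bound.

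## 1. Introduction

The subject of this paper is the error analysis of the scaled lasso, which estimates the coefficients and the noise level of a linear model in one convex program. Lasso theory requires the penalty level to dominate the inner products between the noise and the design vectors. For the scaled lasso the penalty level is a multiple of the estimated noise level, and this makes the analysis circular. Error bounds for the coefficients call for a lower bound on the estimated noise level, and that lower bound calls for error bounds for the coefficients.

The estimator appears in Owen (2007), Antoniadis (2010) and Sun & Zhang (2010), and its coefficient vector is the square-root lasso of Belloni et al. (2011). Our starting point is Theorems 1 and 2 of Sun & Zhang (2012), which allow a non-sparse target and give a prediction bound with leading constant one. Their proof avoids the circularity by introducing lasso estimators at other penalty levels. It differentiates the profile loss along the lasso path, determines the sign of the derivative on either side of the oracle noise level, and concludes by convexity. Chen et al. (2016) and Mitra & Zhang (2016) adapted this strategy to other models.

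Other authors have worked directly with the square-root criterion. The bounds of Belloni et al. (2011, 2014), Giraud (2015) and Derumigny (2018) are expressed through exactly sparse vectors, with different constants and conditions. Van de Geer & Stucky (2015) and Stucky & van de Geer (2017) obtained leading constant one, but they first bound the estimated noise level under a condition on the $\ell_1$ norm of the target. As far as we know, none of these direct arguments yields the two theorems as stated.

In this paper, we prove both theorems by a single direct argument. We keep the estimator fixed and vary the scale in its basic inequality. The deterministic part uses only the triangle and Cauchy–Schwarz inequalities, the derivative of the Euclidean norm, and $2ab\le a^2+b^2$. No result of the papers above is assumed.

Our notation is as follows. The $\ell_q$ norm of a vector $v$ is $|v|_q$, and $v_T$ is the restriction of $v$ to an index set $T$ with cardinality $|T|$ and complement $T^c$. For $a,b\in\mathbb R^n$, we write $\langle a,b\rangle=a'b/n$ and $\|a\|=|a|_2/n^{1/2}$.

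## 2. An interpolated basic inequality

Let $X=(x_1,\ldots,x_p)\in\mathbb R^{n\times p}$ be the design, $y\in\mathbb R^n$ the response and $\lambda_0>0$. The scaled lasso minimizes

$$
L_{\lambda_0}(\beta,\sigma)=\frac{\|y-X\beta\|^2}{2\sigma}+\frac{\sigma}{2}+\lambda_0|\beta|_1 . \tag{1}
$$

Minimizing over $\sigma$ first shows that every minimizer satisfies

$$
\hat\beta\in\mathop{\rm arg\,min}_\beta\big\{\|y-X\beta\|+\lambda_0|\beta|_1\big\},\qquad \hat\sigma=\|y-X\hat\beta\|. \tag{2}
$$

From now on, $(\hat\beta,\hat\sigma)$ is any solution of (2). We do not assume that it is unique or that $\hat\sigma>0$. For a target $\beta^*\in\mathbb R^p$ with $X\beta^*\ne y$, put

$$
h=\hat\beta-\beta^*,\qquad \varepsilon=y-X\beta^*,\qquad \sigma^*=\|\varepsilon\|,\qquad z^*=|X'\varepsilon/n|_\infty/\sigma^* . \tag{3}
$$

The number $\sigma^*$ is the oracle noise level.

**Proposition 1.** *Let $0\le\theta\le1$ and $t=\theta\hat\sigma+(1-\theta)\sigma^*$. For every $w\in\mathbb R^p$, with $u=\hat\beta-w$,*

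$$
\theta\big(\|Xh\|^2+\|Xu\|^2\big)\le\|Xw-X\beta^*\|^2+2\sigma^*z^*|u|_1+2t\lambda_0\big(|w|_1-|\hat\beta|_1\big). \tag{4}
$$

At $\theta=1$, this is the basic inequality for the lasso at penalty level $\hat\sigma\lambda_0$ (Koltchinskii et al., 2011; Sun & Zhang, 2012). If $\hat\sigma$ is too small, its penalty term cannot absorb the noise term. At $\theta=0$ the penalty has the right scale, but the left side vanishes. With $w=\beta^*$, that case is the inequality from which Belloni et al. (2011) derive their cone condition.

Our contribution is the use of the intermediate values of $\theta$, which give up part of the left side in exchange for a sufficient penalty level. The idea resembles the convexity argument of van de Geer (2008), in which an estimator is replaced by a point on the segment joining it to its target.

## 3. Theoretical results

### 3.1. Oracle inequalities for scaled lasso

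We state the results of Sun & Zhang (2012) with their numbering. Under $\mathrm{pr}_{\beta^*,\sigma}$, the noise is $\varepsilon\sim N(0,\sigma^2I_n)$ and $\|x_j\|=1$ for all $j$. Limits are taken as $n\to\infty$ with the constants $A$ and $\xi$ fixed, while all other quantities may depend on $n$. Like the original proof, the Appendix treats $p\to\infty$; Section 4 removes this restriction. Bounds involving a zero denominator are read as $+\infty$.

For $\xi>1$ and nonempty $T\subset\{1,\ldots,p\}$, the compatibility factor (van de Geer & Bühlmann, 2009) is

$$
\kappa(\xi,T)=\min\big\{|T|^{1/2}\|Xu\|/|u_T|_1:\ |u_{T^c}|_1\le\xi|u_T|_1,\ u\neq0\big\}.
$$

Write $K(\xi,T)=|T|^{1/2}/\kappa(\xi,T)$ and $K(\xi,\emptyset)=0$. Terms with $K=\infty$ do not affect the infima below and will be ignored. By definition,

$$
|u_T|_1\le K(\xi,T)\|Xu\|\quad\text{whenever}\quad|u|_1\le(\xi+1)|u_T|_1 . \tag{5}
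$$

The first theorem concerns prediction. Let $c_{w,T}=2$ if $(w,T)=(\beta^*,\emptyset)$ and $c_{w,T}=4$ otherwise. For $\lambda>0$, set

$$
\eta(\lambda,\xi,w,T)=\|Xw-X\beta^*\|^2+c_{w,T}\,\lambda|w_{T^c}|_1+\frac{4\xi^2\lambda^2K^2(\xi,T)}{(\xi+1)^2},\qquad
\eta_*(\lambda,\xi)=\inf_{w,T}\eta(\lambda,\xi,w,T). \tag{6}
$$

**Theorem 1.** *Fix $\xi>1$ and put $\tau_0=\eta_*^{1/2}(\sigma^*\lambda_0,\xi)/\sigma^*$.*

*(i) If $z^*\le(1-\tau_0)\lambda_0(\xi-1)/(\xi+1)$, then*

$$
\max\Big(1-\frac{\hat\sigma}{\sigma^*},1-\frac{\sigma^*}{\hat\sigma}\Big)\le\tau_0,\qquad
\frac{\|Xh\|}{\sigma^*}\le\frac1{\sigma^*}\eta_*^{1/2}\Big(\frac{\sigma^*\lambda_0}{1-\tau_0},\xi\Big)\le\frac{\tau_0}{1-\tau_0}. \tag{7}
$$

*(ii) Take $\lambda_0=A\{(2/n)\log p\}^{1/2}$ with $A>(\xi+1)/(\xi-1)$. If $\eta_*(\sigma\lambda_0,\xi)/\sigma^2\to0$, then $\hat\sigma/\sigma\to1$ in probability under $\mathrm{pr}_{\beta^*,\sigma}$.*

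The original statement of (ii) divides by $\sigma$ rather than $\sigma^2$. The two conditions agree for fixed $\sigma$. When $\sigma$ varies with $n$, the scale-free form is needed: multiplying $(\beta^*,\sigma)$ by $c>0$ multiplies $\eta_*(\sigma\lambda_0,\xi)/\sigma$ by $c$ without changing the distribution of $\hat\sigma/\sigma$.

The second theorem gives a faster rate for $\hat\sigma$, in terms of

$$
\mu(\lambda,\xi)=(\xi+1)\min_T\inf_{0<\nu<1}\max\Big[\frac{|\beta^*_{T^c}|_1}{\nu},\ \frac{\lambda K^2\{(\xi+\nu)/(1-\nu),T\}}{2(1-\nu)}\Big]. \tag{8}
$$

**Theorem 2.** *Fix $\xi>1$ and put $\tau_*^2=\lambda_0\mu(\sigma^*\lambda_0,\xi)/\sigma^*$.*

*(i) If $z^*\le(1-\tau_*^2)\lambda_0(\xi-1)/(\xi+1)$, then*

$$
\max\Big(1-\frac{\hat\sigma}{\sigma^*},1-\frac{\sigma^*}{\hat\sigma}\Big)\le\tau_*^2,\qquad
|h|_1\le\frac{\mu(\sigma^*\lambda_0,\xi)}{1-\tau_*^2}. \tag{9}
$$

*(ii) Let $n\ge2$, $\alpha>0$ and $\log(p/\alpha)\ge2$. If $(1-\tau_*^2)\lambda_0\ge\{(2/n)\log(p/\alpha)\}^{1/2}(\xi+1)/(\xi-1)$, then*

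$$
\mathrm{pr}_{\beta^*,\sigma}\Big\{z^*\le(1-\tau_*^2)\lambda_0\frac{\xi-1}{\xi+1}\Big\}\ge1-\Big(\frac n{n-1}\Big)^{1/2}\frac{\alpha}{\{\pi\log(p/\alpha)\}^{1/2}}. \tag{10}
$$

*With $\lambda_0$ as in Theorem 1(ii), the condition $\lambda_0\mu(\sigma\lambda_0,\xi)/\sigma=o(n^{-1/2})$ implies that $n^{1/2}(\hat\sigma/\sigma-1)\to N(0,1/2)$ in distribution under $\mathrm{pr}_{\beta^*,\sigma}$.*

The factor $\{n/(n-1)\}^{1/2}$ in (10) replaces an unspecified $1+o(1)$, and the original restriction $\log(p/\alpha)<n-2$ is not needed. The condition on $\lambda_0$ in (ii) involves the random variable $\sigma^*$ through $\tau_*$. We prove (10) conditionally on any value of $\sigma^*$ that satisfies this condition, and hence unconditionally when it holds almost surely.

The two theorems have the same proof. The distance $|\hat\sigma-\sigma^*|$ is at most the error of $\hat\beta$, measured by $\|Xh\|$ in Theorem 1 and by $\lambda_0|h|_1$ in Theorem 2. Using (4) with weight $\theta$ inflates the usual bound on that error by at most $1/\theta$. On the other hand, $|t-\sigma^*|=\theta|\hat\sigma-\sigma^*|$. The two factors cancel, so nothing is lost in the constants.

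### 3.2. Comparison with the original proof

The original proof needs the joint convexity of (1) and a formula for the derivative of the profile loss along the lasso path. It evaluates the sign of that derivative four times, at an upper and a lower scale for each theorem. For Theorem 2 this requires two specially constructed scales and a two-sided expansion of the residual sum of squares.

All of these steps are replaced here by the case $\theta=0$ of (4) and the single display (A5). The error bounds for $\hat\beta$ follow by completing a square, and the weight $\theta$ adds no step to their derivation. For (10) we keep the integration device of Sun & Zhang (2012), but apply it directly to a coordinate of a uniform point on the sphere. This avoids the passage to the $t$-distribution and back.

The original argument also invokes strict convexity of the profile loss, which is not automatic. For $n=p=1$ and $X=y=\lambda_0=1$, every pair $(1-\sigma,\sigma)$ with $0<\sigma\le1$ minimizes (1). The present proof applies to each minimizer separately, so this issue does not arise.

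## 4. Discussion

The error bounds that we derive from (4) are as follows. For $\theta=1$ they reduce to the fixed-penalty bounds that Sun & Zhang (2012) use for their two theorems, evaluated at $\lambda=\hat\sigma\lambda_0$.

**Theorem 3.** *Let $\xi>1$, $0<\theta\le1$ and $t=\theta\hat\sigma+(1-\theta)\sigma^*>0$. If $\sigma^*z^*\le t\lambda_0(\xi-1)/(\xi+1)$, then*

$$
\theta\|Xh\|^2\le\eta_*(t\lambda_0/\theta^{1/2},\xi),\qquad |h|_1\le\mu(t\lambda_0/\theta,\xi). \tag{11}
$$

Its proof is the standard splitting of the $\ell_1$ norm over $T$ and $T^c$, with the parameter $\nu$ used as in Sun & Zhang (2012). For prediction we write the compatibility condition in a form valid for all vectors, in the manner of Belloni et al. (2014) and Dalalyan et al. (2017). Proposition 1 itself uses only the convexity of the penalty, so its last term may be replaced by the corresponding difference for any finite convex penalty in (2).

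Theorem 3 also extends the limit statements to bounded $p\ge2$, which the original argument does not cover. Let $P$ be the projection onto the column space of $X$. Apply (11) with $\theta=1$ and a least squares estimator as the target, for which $z^*=0$. Since $\|Xw-Py\|^2\le2\|P\varepsilon\|^2+2\|Xw-X\beta^*\|^2$, this gives, almost surely for $n>p$,

$$
\|X\hat\beta-Py\|^2\le2\|P\varepsilon\|^2+2\eta_*(\hat\sigma\lambda_0,\xi)\le2\|P\varepsilon\|^2+2\tau_0^2\max(\hat\sigma,\sigma^*)^2 ,
$$

where $\eta_*$ refers to $\beta^*$ and the last step uses (A3) below. Now $\hat\sigma^2-\sigma^{*2}=\|X\hat\beta-Py\|^2-\|P\varepsilon\|^2$ and $\|P\varepsilon\|^2=O_P(\sigma^2/n)$. Hence $\hat\sigma/\sigma^*-1=O_P(1/n+\tau_0^2)$ whenever $\tau_0=o_P(1)$.

This gives Theorem 1(ii). It also gives the normal limit, because $\tau_0^2\le4\tau_*^2$. Indeed, if $M$ is $\xi+1$ times the maximum in (8), then

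$$
\eta(\lambda,\xi,\beta^*,T)\le4\lambda\{|\beta^*_{T^c}|_1+\lambda K^2(\xi,T)\}\le4\lambda\{\nu M+(1-\nu)M\}=4\lambda M .
$$

Arbitrary sequences $p\ge2$ follow by passing to subsequences.

We have not revisited the other results of Sun & Zhang (2012), on the iterative algorithm, sign-restricted cones and least squares after selection.

## Appendix

The proofs are given in the order Proposition 1, Theorem 3, parts (i) of Theorems 1 and 2, and parts (ii).

*Proof of Proposition 1.* Both sides of (4) are affine in $\theta$, so it suffices to treat $\theta=1$ and $\theta=0$. We do so with $\langle\varepsilon,Xu\rangle$ in place of its upper bound $\sigma^*z^*|u|_1$. Put $r=y-X\hat\beta$, $f=Xw-X\beta^*$ and $D=\lambda_0(|w|_1-|\hat\beta|_1)$. Comparing $\hat\beta$ with $(1-s)\hat\beta+sw$ in (2), and using the convexity of the $\ell_1$ norm, gives

$$
\hat\sigma=\|r\|\le\|r+sXu\|+sD\qquad(0\le s\le1). \tag{A1}
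$$

Differentiation at $s=0$ yields $0\le\langle r,Xu\rangle+\hat\sigma D$, which also holds trivially if $r=0$. Since $r=\varepsilon-Xh$ and $2\langle Xh,Xu\rangle=\|Xh\|^2+\|Xu\|^2-\|f\|^2$, this is the case $\theta=1$.

Next take $s=1$. Since $\varepsilon-(r+Xu)=f$,

$$
2\langle\varepsilon,r\rangle\le2\sigma^*\hat\sigma\le\|\varepsilon\|^2+\|r+Xu\|^2+2\sigma^*D=\|f\|^2+2\langle\varepsilon,r+Xu\rangle+2\sigma^*D .
$$

Cancelling $2\langle\varepsilon,r\rangle$ gives the case $\theta=0$. $\square$

*Proof of Theorem 3.* Put $\lambda=t\lambda_0$. We have $\sigma^*z^*\le\lambda-2\lambda/(\xi+1)$ by assumption, and $|w|_1-|\hat\beta|_1\le2|w_{T^c}|_1+2|u_T|_1-|u|_1$ by the triangle inequality. Thus (4) gives, for all $w$ and $T$,

$$
\theta\big(\|Xh\|^2+\|Xu\|^2\big)\le\|Xw-X\beta^*\|^2+4\lambda|w_{T^c}|_1+4\lambda\Big(|u_T|_1-\frac{|u|_1}{\xi+1}\Big). \tag{A2}
$$

For the first bound, let $K=K(\xi,T)$. Either the last term of (A2) is negative or (5) applies. As $|u|_1\ge|u_T|_1$, in both cases that term is at most

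$$
\frac{4\xi\lambda K}{\xi+1}\|Xu\|\le\theta\|Xu\|^2+\frac{4\xi^2\lambda^2K^2}{(\xi+1)^2\theta}.
$$

Hence $\theta\|Xh\|^2\le\eta(\lambda/\theta^{1/2},\xi,w,T)$ when $c_{w,T}=4$. The same holds for $(w,T)=(\beta^*,\emptyset)$, since then $u=h$ and (A2) gives $\theta\|Xh\|^2\le2\lambda|\beta^*|_1$.

For the second bound, fix $T$ and $\nu$, and let $K=K\{(\xi+\nu)/(1-\nu),T\}$. Either $|h|_1\le(\xi+1)|\beta^*_{T^c}|_1/\nu$, or (A2) with $w=\beta^*$ gives the first inequality in

$$
\frac{\theta\|Xh\|^2}{2\lambda}+\frac{1-\nu}{\xi+1}|h|_1\le|h_T|_1\le K\|Xh\|\le\frac{\theta\|Xh\|^2}{2\lambda}+\frac{\lambda K^2}{2\theta}.
$$

The second inequality follows from the first and (5), because $(\xi+\nu)/(1-\nu)+1=(\xi+1)/(1-\nu)$. In this case $|h|_1\le(\xi+1)(\lambda/\theta)K^2/\{2(1-\nu)\}$. Taking the infima in (6) and (8) gives (11). $\square$

*Proof of Theorems 1(i) and 2(i).* Inspection of (6) and (8) shows that, for $c>0$,

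$$
\eta_*(c\lambda,\xi)\le\max(1,c^2)\,\eta_*(\lambda,\xi),\qquad \mu(c\lambda,\xi)\le\max(1,c)\,\mu(\lambda,\xi). \tag{A3}
$$

Let $(N,\tau)=(\|Xh\|,\tau_0)$ for Theorem 1 and $(N,\tau)=(\lambda_0|h|_1,\tau_*^2)$ for Theorem 2. The hypothesis gives $z^*<\lambda_0$.

We may assume $0<\tau<1$. There is nothing to prove if $\tau\ge1$. If $\tau=0$, then $X\beta^*=0$, because only $T=\emptyset$ can make the infimum in (6) or (8) vanish. Then (4) with $\theta=0$ and $w=0$ gives $\hat\beta=0$, so that $\hat\sigma=\sigma^*$, and (11) with $\theta=1$ gives the remaining claims.

In both theorems,

$$
|\hat\sigma-\sigma^*|\le N. \tag{A4}
$$

For $N=\|Xh\|$ this is the triangle inequality. For $N=\lambda_0|h|_1$, we have $\hat\sigma\le\sigma^*+\lambda_0|h|_1$ by (2), and $\hat\sigma\ge\langle\varepsilon,\varepsilon-Xh\rangle/\sigma^*\ge\sigma^*-z^*|h|_1$.

Theorem 3 applies to every $\theta\in(0,1]$ for which $t=\theta\hat\sigma+(1-\theta)\sigma^*\ge(1-\tau)\sigma^*$. For such $\theta$, combining (A4), (11) and (A3) at $\lambda=\sigma^*\lambda_0$ gives

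$$
|t-\sigma^*|\le\theta N\le\tau\max(t,\theta^{1/2}\sigma^*). \tag{A5}
$$

If $\hat\sigma<(1-\tau)\sigma^*$, then $t=(1-\tau)\sigma^*$ for some $\theta\in(0,1)$. The left side of (A5) is then $\tau\sigma^*$ and the right side is smaller, which is impossible.

Hence $\theta=1$ is allowed, and (A5) gives $|\hat\sigma-\sigma^*|\le\tau\max(\hat\sigma,\sigma^*)$. This is the first inequality of (7) and of (9). In particular $\hat\sigma\le\sigma^*/(1-\tau)$, so the other inequalities follow from (11) with $\theta=1$ and (A3). $\square$

Parts (ii) rest on one tail bound.

**Lemma 1.** *For $n\ge2$ and $\ell\ge2$,*

$$
\mathrm{pr}_{\beta^*,\sigma}\big\{z^*>(2\ell/n)^{1/2}\big\}\le\Big(\frac n{n-1}\Big)^{1/2}\frac{p\,e^{-\ell}}{(\pi\ell)^{1/2}} .
$$

*Proof of Lemma 1.* Put $b=(2\ell/n)^{1/2}$. Since $z^*\le1$, we may assume $b<1$. Each $z_j=\langle x_j,\varepsilon\rangle/\sigma^*$ is distributed as a coordinate of a uniform point on the unit sphere in $\mathbb R^n$. Its density is $c_n(1-s^2)^{(n-3)/2}$ on $(-1,1)$, where

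$$
c_n=\frac{\Gamma(n/2)}{\pi^{1/2}\Gamma\{(n-1)/2\}}\le\Big(\frac{n-1}{2\pi}\Big)^{1/2}
$$

by the log-convexity of $\Gamma$. Therefore

$$
\mathrm{pr}_{\beta^*,\sigma}(|z_j|>b)\le\frac{2c_n}{b}\int_b^1s(1-s^2)^{(n-3)/2}\,ds\le\Big(\frac n{n-1}\Big)^{1/2}\frac{(1-b^2)^{(n-1)/2}}{(\pi\ell)^{1/2}} .
$$

Since $\log(1-b^2)\le-b^2-b^4/2$, the last numerator is at most $\exp\{-\ell(1-1/n)(1+\ell/n)\}\le e^{-\ell}$. Summing over $j$ completes the proof. $\square$

*Proof of Theorems 1(ii) and 2(ii).* The direction and length of $\varepsilon$ are independent, so $z^*$ is independent of $\sigma^*$. Thus (10) is Lemma 1 with $\ell=\log(p/\alpha)$.

As $n(\sigma^*/\sigma)^2\sim\chi^2_n$, we have $n^{1/2}(\sigma^*/\sigma-1)\to N(0,1/2)$ in distribution. By (A3) with $c=\sigma^*/\sigma$, the hypotheses give $\tau_0=o_P(1)$ in Theorem 1 and $\tau_*^2=o_P(n^{-1/2})$ in Theorem 2. Lemma 1 with $\ell=\log p\to\infty$ gives $\mathrm{pr}_{\beta^*,\sigma}(z^*\le\lambda_0/A)\to1$. Since $1/A<(\xi-1)/(\xi+1)$, part (i) of the respective theorem applies with probability tending to one. Hence $\hat\sigma/\sigma^*-1$ is $o_P(1)$ in Theorem 1 and $o_P(n^{-1/2})$ in Theorem 2, and Slutsky's lemma gives both limits. $\square$
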